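\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Din}{D^{\mathrm{in}}}
\allowdisplaybreaks

\title{Extremum seeking with large distinct fast-varying delays:\\
a dimension-free bound and the failure of the $3/2$ law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient-based extremum seeking (ES) for $n$-dimensional static maps when each input channel has its own unknown, arbitrarily fast-varying delay. Let $k$ be the gain, $h$ a common bound on the loop delays and $L$ a bound on the norm of the Hessian. With one input, the averaged system obeys the Myshkis--Yorke law $kLh<3/2$. We show what replaces this law for many inputs. A scalar Wirtinger-type problem defines a universal constant $c_*$ with $11/8\le c_*<22/15$. If $kLh<c_*$, then every bounded solution of the averaged system along which the Hessian is bounded by $L$ approaches the critical set, in every dimension and without convexity. The constant is sharp: if $kLh>c_*$, then in a high enough dimension some smooth unimodal map has a periodic orbit along which the Hessian is bounded by $L$. The constant $3/2$ fails even for quadratic maps with three inputs and a Hessian arbitrarily close to the identity. For maps that have a globally $L$-Lipschitz gradient and satisfy the Polyak--{\L}ojasiewicz inequality, the condition $kLh<c_*$ gives semi-global practical convergence of sinusoidal ES with a moving-average filter, and global unbiased exponential convergence of a sampled-data ES. Both algorithms use exact measurements and an output delay that is known to within a small fraction of the dither period. For this class of maps we locate the exact margin of the averaged system in $[c_*,3/2)$, but we do not determine it.
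\end{abstract}

\section{Introduction}

ES steers the input of an unknown map to an optimizer, using only measured values of the map. Its stability theory goes back to Krsti\'c and Wang \cite{kw}.

Delays can destabilize an ES loop. Known constant delays can be compensated by predictors \cite{mk,okt}. Using the time-delay approach to averaging \cite{fz}, Yang and Fridman \cite{yf} showed that no predictor is needed if, in each channel, the product of gain, curvature and delay is below $1/\ee$. Their map is quadratic with a nearly known Hessian. Their distinct input delays are known and constant, the nominal loop delays are commensurable, and only a small part of the output delay may be fast-varying, that is, free of any restriction on its derivative. Li, Zhu and Su \cite{lzs} treated non-quadratic maps with a common known delay and a small uncertainty, and asked how much delay a predictor-free ES loop can withstand. Jbara, Fridman and Yang \cite{jfy} allowed one large unknown time-varying measurement delay, for quadratic maps in discrete time. The conditions in these three papers are sufficient, and do not say where stability is actually lost.

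If the input delays of \cite{yf} are allowed to be unknown and fast-varying, the question leads to the averaged system
\begin{equation}
\dot x_i(t)=-k\,\partial_iQ\big(x(t-\tau_i(t))\big),\qquad 0\le\tau_i(t)\le h,\quad i=1,\ldots,n,\label{av}
\end{equation}
where the Hessian of the map $Q$ has norm at most $L$. For $n=1$ and a unimodal map the answer is the theorem of Myshkis \cite{my} and Yorke \cite{yo70}: solutions converge if $kLh<3/2$, and at $3/2$ a sawtooth delay produces a periodic solution. For quadratic maps the scalar answer survives in two situations. With a common time-varying delay, diagonalization gives $3/2$ again. With distinct constant delays, the scalar constant $\pi/2$ remains exact \cite{bf,vi}. For distinct time-varying delays, Bliman and Ferrari-Trecate \cite{bf}, who found exact margins for consensus networks in the other cases, obtained only a sufficient bound. The extension of the $3/2$ theorem to linear systems in \cite{stz} needs diagonal dominance. The descent arguments of asynchronous optimization \cite{bt,shy,wu}, when applied to (\ref{av}), give $kLh<1$.

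The present paper treats distinct fast-varying delays and general smooth maps. Its contributions are the following.

1) We identify the exact dimension-free threshold for sustained bounded oscillations of (\ref{av}), with $L$ a bound on the Hessian along the trajectory (Theorem \ref{th1}). It is the best constant $c_*$ in an inequality for one scalar function. We prove $1.375\le c_*<1.467$; we have no closed form for $c_*$.

2) We show that the $3/2$ law fails already for positive definite quadratic maps, under a simple sign condition on the Hessian (Theorem \ref{th4}). Three inputs suffice, and so does an arbitrarily small Hessian uncertainty of the type considered in \cite{yf}.

3) For maps with a globally $L$-Lipschitz gradient that satisfy the Polyak--{\L}ojasiewicz inequality, we prove convergence of two ES algorithms whenever $kLh<c_*$ and the output delay uncertainty is small relative to the dither period (Theorems \ref{th3} and \ref{th5}). By 2), no condition on $kLh$ that is valid for (\ref{av}) on this class can improve the explicit bound $11/8$ by more than $9.1\%$.

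Several ingredients are classical. Using the map itself as a storage function is the idea of Popov's criterion \cite{po}. Bounding oscillations through a Lipschitz constant goes back to Yorke \cite{yo69}. The two-term approximation of a time-varying delay, used for the bound $11/8$, comes from \cite{gzx}, and the convexity argument by time shifts in Lemma \ref{le1} comes from \cite{mt}. The new points are that distinct delays make the resulting scalar inequality necessary as well as sufficient, and the instability mechanism of Theorem \ref{th4}.

Section \ref{sec2} defines $c_*$ and states two lemmas. Section \ref{sec3} treats the averaged system and sinusoidal ES, and ends with examples. Section \ref{sec4} treats sampled-data ES, and Section \ref{sec5} concludes. The longer proofs are in the Appendix.

\section{Notation and Preliminaries}\label{sec2}

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. The norm and inner product of $L^2$ are $\|\cdot\|_2$ and $(\cdot,\cdot)$. The unit vectors of $\R^n$ are $\mathbf e_i$, and $\mathbf 1$ is their sum. We identify $\C$ with $\R^2$ and write $\langle\cdot,\cdot\rangle$ for the real Euclidean inner product. Delays are Lebesgue measurable, and solutions are locally absolutely continuous. A map is \emph{unimodal} if it is radially unbounded and has exactly one critical point.

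Call $(\varphi,\tau)$ an \emph{admissible pair} if $\varphi:\R\to\R$ is Lipschitz with compact support and $\tau:\R\to[0,1]$ is measurable. Put $\varphi_\tau(t)=\varphi(t-\tau(t))$ and define
\begin{equation}
c_*=\inf\left\{\frac{\|\dot\varphi\|_2}{\|\varphi_\tau\|_2}:\ (\varphi,\tau)\text{ admissible},\ (\varphi,\varphi_\tau)<0\right\}.\label{cstar}
\end{equation}
Thus $c_*$ measures how fast a signal must vary in order to be negatively correlated with a delayed copy of itself.

\begin{lemma}\label{le1}
We have $11/8\le c_*<22/15$. There exists $\beta>0$ such that every admissible pair satisfies
\begin{equation}
\|\varphi_\tau\|_2^2\le c_*^{-2}\|\dot\varphi\|_2^2+\beta\,(\varphi,\varphi_\tau).\label{wirt}
\end{equation}
With $c_*$ replaced by $11/8$, inequality (\ref{wirt}) holds for $\beta=4/3$.
\end{lemma}

The second lemma builds a unimodal map with a prescribed gradient along a closed curve.

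\begin{lemma}\label{le2}
Let $x=(\zeta,\xi)$ and $g=(\eta,\gamma)$ be $C^\infty$ functions from $\R$ to $\C\times\R^N$ of period $2\pi/\omega$, where $\zeta(t)=R\ee^{\ii\omega t}$ and $R,\omega>0$. Suppose that
\begin{equation}
\int_0^{2\pi/\omega}\langle g,\dot x\rangle\dd t=0,\qquad \langle\eta(t),\zeta(t)\rangle>0\quad\text{for all }t.\label{work}
\end{equation}
Then there is a unimodal $f\in C^\infty(\R^{N+2})$ such that, for all $t$,
\[
\nabla f(x(t))=g(t),\qquad \|\nabla^2f(x(t))\|=|\dot g(t)|/|\dot x(t)|.
\]
\end{lemma}

The lemmas are proved in Appendices A1 and A2.

\section{ES with Large Distinct Fast-Varying Delays}\label{sec3}

\subsection{Multi-variable static map}

We keep the architecture of \cite{yf}. The map $Q:\R^n\to\R$ is to be minimized. The measured output and the real-time estimate $\hat\theta$ of a minimizer satisfy
\begin{equation}
y(t)=Q\big(\theta(t-D_{\mathrm{out}}(t))\big),\qquad
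\dot{\hat\theta}_i(t)=u_i\big(t-\Din_i(t)\big)\quad(t>0),\label{plant}
\end{equation}
with $\hat\theta(t)=\theta_0$ for $t\le0$. We use the following assumptions.

\textbf{A1.} The input delays are unknown and satisfy $0\le\Din_i(t)\le\Din$. The output delay is $D_{\mathrm{out}}(t)=D+\Delta D(t)\ge0$, where $D\ge0$ is known and $|\Delta D(t)|\le\rho$.

\textbf{A2.} The gradient $\nabla Q$ is $L$-Lipschitz on $\R^n$, and $Q^*=\inf Q>-\infty$.

\textbf{A3.} For some $m\in(0,L]$, the Polyak--{\L}ojasiewicz inequality $|\nabla Q|^2\ge2m(Q-Q^*)$ holds on $\R^n$.

Assumptions \textbf{A2} and \textbf{A3} hold if $mI\le\nabla^2Q\le LI$, and also for many non-convex maps. One gradient step of length $1/L$ shows that \textbf{A2} implies
\begin{equation}
|\nabla Q|^2\le2L(Q-Q^*).\label{desc}
\end{equation}

Take the dithers $S_i(t)=a\sin(2\pi it/\varepsilon)$ and $M_i(t)=\frac2a\sin(2\pi it/\varepsilon)$ with $a,\varepsilon>0$, and write $\rho=\mu\varepsilon$. For a gain $k>0$ and all $t\in\R$, let
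\begin{equation}
\theta(t)=\hat\theta(t)+S(t),\qquad
u(t)=-\frac k\varepsilon\int_{t-\varepsilon}^tM(s-D)\,y(s)\dd s.\label{alg}
\end{equation}
In \cite{fz,yf} the average over one dither period is a tool of analysis. Here it is part of the controller, because a fast-varying delay acting on the unfiltered product $M_iy$ could select its positive half-waves only. We will show that the closed loop has the form
\begin{equation}
\dot x_i(t)=-k\big[\partial_iQ(x(t-\tau_i(t)))+w_i(t)\big],\qquad0\le\tau_i(t)\le h,\quad t\ge0,\label{pert}
\end{equation}
with $x=\hat\theta$, $h=D+\Din$ and a small disturbance $w$. Throughout, $h>0$. Our main result concerns the averaged system (\ref{av}), where $w=0$.

\begin{theorem}\label{th1}
Let $k,L,h>0$, and let $c_*$ be given by (\ref{cstar}).

\textbf{(i)} Suppose that $kLh<c_*$. Let $n\ge1$, $Q\in C^2(\R^n)$ and the delays $\tau_i(t)\in[0,h]$ be arbitrary. If a bounded solution of (\ref{av}) satisfies $\|\nabla^2Q(x(t))\|\le L$ for all large $t$, then $\nabla Q(x(t))\to0$.

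\textbf{(ii)} Suppose that $kLh>c_*$. Then there exist $n$, a unimodal $Q\in C^\infty(\R^n)$ and smooth periodic delays $\tau_i(t)\in[0,h]$ such that (\ref{av}) has a periodic solution with $\nabla Q(x(t))\ne0$ and $\|\nabla^2Q(x(t))\|<L$ for all $t$.
\end{theorem}

\begin{proof}
See Appendix A3.
\end{proof}

\begin{remark}
The idea of (i) is that $Q$ has zero net change around a periodic orbit. Hence the gradient and its delayed copy are uncorrelated, and (\ref{wirt}) forces the gradient to vary fast, which requires a large Hessian. In (ii), many channels carry time-shifted copies of one nearly extremal pair for (\ref{cstar}). A sum over the channels then approximates a time average, and an integral inequality becomes the pointwise bound needed for the Hessian. This step requires distinct delays.
\end{remark}

If the Hessian bound is global, boundedness need not be assumed and the convergence is robust. For a solution of (\ref{pert}) put
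\[
g(t)=\nabla Q(x(t)),\qquad E(t)=Q(x(t))-Q^*+\frac hL\int_{t-h}^t|\dot g(s)|^2\dd s.
\]

\begin{theorem}\label{th2}
Assume that \textbf{A2} holds and $kLh<c_*$. There is a constant $C\ge1$, depending only on the product $kLh$, such that the following holds for all locally bounded measurable $w$ and all Lipschitz initial functions on $[-h,0]$.

\textbf{(i)} If $w\in L^2(0,\infty)$, then $E$ is bounded and $\nabla Q(x(t))\to0$.

\textbf{(ii)} If \textbf{A3} holds, then with $\delta=km/C$,
\begin{equation}
E(t)\le C\ee^{-\delta t}E(0)+Ck\int_0^t\ee^{-\delta(t-s)}|w(s)|^2\dd s,\qquad t\ge0.\label{iss}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix A4.
\end{proof}

We return to the algorithm (\ref{alg}). For $\sigma>0$ denote
\begin{equation}
\Delta_1=2k\sigma\sqrt n\,(1+\mu)\varepsilon+2\pi n^{3/2}\mu a,\qquad
W=\frac{2\sigma\Delta_1}a+4nLa,\qquad
\Omega=\frac{C^2nW^2}m.\label{const}
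\end{equation}

\begin{theorem}\label{th3}
Assume that \textbf{A1--A3} hold and that $kLh<c_*$ with $h=D+\Din$. Let $C$ and $\delta$ be as in Theorem \ref{th2}. Given $\sigma_0>0$, let $\sigma,a,\varepsilon,\mu$ satisfy
\begin{equation}
\Delta_1\le a,\qquad 2L(C\sigma_0+\Omega)<\sigma^2.\label{cond}
\end{equation}
Then every solution of (\ref{plant}), (\ref{alg}) with $Q(\theta_0)-Q^*\le\sigma_0$ exists for all $t\ge0$ and satisfies
\begin{equation}
Q(\hat\theta(t))-Q^*\le C\ee^{-\delta t}\big(Q(\theta_0)-Q^*\big)+\Omega.\label{prac}
\end{equation}
For any $\sigma^2>2LC\sigma_0$, conditions (\ref{cond}) hold when $a$, $\varepsilon/a$ and $\mu$ are small enough, and $\Omega=\mathrm O\big((a+\varepsilon/a+\mu)^2\big)$.
\end{theorem}

\begin{proof}
See Appendix A5.
\end{proof}

\begin{remark}
Distinct gains $K=\mathrm{diag}\{k_1,\ldots,k_n\}>0$ are covered by the change of variables $\theta_i\mapsto\theta_i/\sqrt{k_i}$. The product $kL$ is then replaced by a bound on $\|K^{1/2}\nabla^2Q\,K^{1/2}\|$. Our condition involves the largest delay, whereas the gain condition of \cite{yf} is imposed channel by channel. Example 3.3 shows that Theorem \ref{th1}(i) has no channel-by-channel version. We have not optimized $C$, and we do not claim better numerical decay rates than \cite{yf} for nearly known quadratic maps.
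\end{remark}

\subsection{Quadratic static map}

Consider now
\begin{equation}
Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\T H(\theta-\theta^*),\qquad H=H^\T>0,\quad L=\lambda_{\max}(H).\label{quad}
\end{equation}
The results quoted in the Introduction suggest that the margin should be $3/2$ for such maps. This is false.

\begin{theorem}\label{th4}
Suppose that an eigenvector $z$ of $H$ for the eigenvalue $L$ satisfies
\begin{equation}
H_{ij}z_iz_j<0\quad\text{for some }i\ne j.\label{sign}
\end{equation}
Then for every $k>0$ there exist $h<3/(2kL)$ and periodic piecewise linear delays $\tau_l(t)\in[0,h]$ such that (\ref{av}), (\ref{quad}) has an unbounded, exponentially growing solution with a constant initial function. The functions $t-\tau_l(t)$ are nondecreasing, so no channel reorders its data.
\end{theorem}

\begin{proof}
See Appendix A6.
\end{proof}

\begin{remark}
In the scalar worst case, the channel samples the gradient at its peak and holds that sample as long as it can. In our construction, channel $j$ begins to push back slightly before the others. Under (\ref{sign}) this briefly \emph{increases} the magnitude of the $i$th component of the gradient, and channel $i$ holds the enlarged value. The gain is of first order in the time offset, while the losses are of second order.

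If $z$ has no zero entry, then (\ref{sign}) fails only when reversing the signs of some inputs makes all entries of $H$ nonnegative. In particular, it then holds whenever $H_{12}H_{23}H_{31}<0$.
\end{remark}

The instability carries over to the ES algorithm.

\begin{corollary}\label{co1}
Let (\ref{sign}) hold, $k>0$ and $D=\rho=0$. There exist $\theta_0$ and input delays with $kL\Din<3/2$ such that the solution of (\ref{plant}), (\ref{alg}), (\ref{quad}) satisfies $\sup_t|\hat\theta(t)|\to\infty$ as $a\to0$ and $\varepsilon/a\to0$.
\end{corollary}

\begin{proof}
See Appendix A5.
\end{proof}

\begin{remark}\label{regl}
The map in Theorem \ref{th1}(ii) obeys the Hessian bound near the orbit, but not necessarily on all of $\R^n$. Let $c_{\mathrm{gl}}$ be the largest number such that $kLh<c_{\mathrm{gl}}$ implies convergence of (\ref{av}) for all $n$, all delays and all maps satisfying \textbf{A2} and \textbf{A3}. Theorems \ref{th2} and \ref{th4}, with Example 3.1 below, give
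\[
11/8\le c_*\le c_{\mathrm{gl}}<3/2 .
\]
We do not know whether $c_{\mathrm{gl}}=c_*$.
\end{remark}

\subsection{Examples}

Example 3.1. (\textit{3D static map}) Let $H=I_3-\frac\kappa3\mathbf1\mathbf1^\T$ with $0<\kappa<1$. In the terms of \cite{yf}, the nominal Hessian is $I_3$ and the uncertainty has norm $\kappa$. Here $L=1$, the vector $z=(1,1,-2)^\T$ is a corresponding eigenvector, and $H_{12}z_1z_2=-\kappa/3$. For $\kappa=0$ the channels decouple and the margin for $kh$ is exactly $3/2$. By Theorems \ref{th2} and \ref{th4}, for every $\kappa\in(0,1)$ it lies in $[11/8,3/2)$, although the perturbation increases no eigenvalue of $H$.

\medskip
Example 3.2. (\textit{Consensus on a triangle}) Three agents run the linear consensus protocol with a time-varying delay $\tau_l$ on edge $l$, as in \cite{bf}. The Laplacian has largest eigenvalue $3$. The vector $g$ of cyclically oriented edge differences is orthogonal to $\mathbf1$ and satisfies
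\[
\dot g=-(3I_3-\mathbf1\mathbf1^\T)v,\qquad v_l(t)=g_l(t-\tau_l(t)).
\]
The proof of Theorem \ref{th4} applies without change on the invariant plane $\mathbf1^\perp$, with $z$ as in Example 3.1. Thus the margin $h<1/2$, which is exact for a common time-varying delay \cite{bf}, is not sufficient for distinct ones.

\medskip
Example 3.3. (\textit{4D static map}) Fix any $c>0$. Give two channels the gain $k_1=c$ and the constant delay $D_1=1$. Give two further channels a large gain $k_2>2c$ and the constant delay $D_2=c/k_2$. With $\omega=\pi$ put
\[
\zeta=\ee^{\ii\omega t},\quad\eta=-\frac{\ii\omega}{k_2}\ee^{\ii\omega D_2}\zeta,\qquad
\xi=b\,\ee^{\ii\omega t},\quad\gamma=\frac{\ii\omega}{k_1}\xi,\qquad b^2=\frac{k_1}{k_2}\cos\omega D_2 .
\]
Then $\dot\xi(t)=-k_1\gamma(t-D_1)$ and $\dot\zeta(t)=-k_2\eta(t-D_2)$, and (\ref{work}) holds. By Lemma \ref{le2} this is a periodic orbit for a unimodal map, and along it
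\[
\|\nabla^2Q\|^2\le\pi^2\big((k_1k_2)^{-1}+k_2^{-2}\big).
\]
The right-hand side tends to zero as $k_2\to\infty$, while $k_1D_1=k_2D_2=c$. Hence no positive bound on the individual products $k_iLD_i$ excludes oscillations in the setting of Theorem \ref{th1}.

\section{Sampled-data ES with Large Distinct Fast-Varying Delays}\label{sec4}

With square-wave dithers the result becomes global and unbiased, and the dither period need not be small. Choose $s_1,\ldots,s_N\in\{-1,1\}^n$ such that
\begin{equation}
\sum_{r=1}^Ns_r=0,\qquad\sum_{r=1}^Ns_rs_r^\T=NI_n.\label{had}
\end{equation}
The square waves of \cite{yf} satisfy (\ref{had}) with $N=2^n$. Taking $n$ non-constant rows of a Sylvester--Hadamard matrix gives $N\le2n$.

Divide each period $[p\varepsilon,(p+1)\varepsilon)$, $p=0,1,\ldots$, into $N$ equal slots. In slot $r$ apply
\begin{equation}
\theta(t)=\hat\theta(p\varepsilon)+a_ps_r,\qquad a_p=a\,\ee^{-\nu p\varepsilon}.\label{sd1}
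\end{equation}
Let $y_{p,r}$ be the output measured $D$ time units after the midpoint of that slot. Set $u(t)=0$ for $t<D+\varepsilon$, and
\begin{equation}
u(t)=-\frac k{Na_p}\sum_{r=1}^Ns_r\,y_{p,r},\qquad t\in[D+(p+1)\varepsilon,\,D+(p+2)\varepsilon).\label{sd2}
\end{equation}
Decaying amplitudes are borrowed from unbiased ES \cite{jfy,ydk}. The demodulation in \cite{lzs} also discards the output near the switching times of the dither.

\begin{theorem}\label{th5}
Assume that \textbf{A1} and \textbf{A2} hold. Let $a>0$, $h=D+\Din+2\varepsilon$ and
\begin{equation}
\varepsilon>2N\rho,\qquad kLh<c_*,\qquad\nu\ge1/h .\label{sdc}
\end{equation}
Then for every $\theta_0\in\R^n$ the solution of (\ref{plant}), (\ref{sd1}), (\ref{sd2}) has the following properties.

\textbf{(i)} $\nabla Q(\theta(t))\to0$ as $t\to\infty$.

\textbf{(ii)} If \textbf{A3} holds, there is a minimizer $\theta^*$ of $Q$ with $|\theta(t)-\theta^*|=\mathrm O(\ee^{-\delta t/2})$, where $\delta=km/C$ and $C$ depends only on $kLh$.
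\end{theorem}

\begin{proof}
Since $\rho$ is less than half the length of a slot, $y_{p,r}=Q(\hat\theta(p\varepsilon)+a_ps_r)$. The remainder of the first-order Taylor expansion at $\hat\theta(p\varepsilon)$ is at most $nLa_p^2/2$. By (\ref{had}), on the interval in (\ref{sd2}) we therefore have
\[
|u_i(t)+k\,\partial_iQ(\hat\theta(p\varepsilon))|\le knLa_p/2 .
\]
For $t\ge h$ the time $t-\Din_i(t)$ lies in one of these intervals, and its index $p$ satisfies $0\le t-p\varepsilon\le h$. Hence $\hat\theta$ solves (\ref{pert}) for $t\ge h$, with $\tau_i(t)=t-p\varepsilon$ and $|w_i(t)|\le\frac12nLa\,\ee^{-\nu(t-h)}$. It is Lipschitz on $[0,h]$.

Apply Theorem \ref{th2} with initial time $h$. Its first part gives $\nabla Q(\hat\theta(t))\to0$, and (i) follows because $a_p\to0$. Under \textbf{A3} we have $\delta\le kL<2/h\le2\nu$, so (\ref{iss}) gives $E(t)=\mathrm O(\ee^{-\delta t})$. By (\ref{desc}) and (\ref{pert}), $|\dot{\hat\theta}(t)|=\mathrm O(\ee^{-\delta t/2})$. Thus $\hat\theta$ and $\theta$ converge at this rate to a point where $Q=Q^*$.
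\end{proof}

\begin{remark}
Conditions (\ref{sdc}) can be met for any $D$, $\Din$ and $\rho$, so the uncertainty of the output delay may be large as well. The tuning uses only $L$ and the delay bounds; for instance, $k=4/(3Lh)$ is admissible. Exact measurements are essential for (\ref{sd1}), since a measurement error is divided by $a_p$ in (\ref{sd2}).
\end{remark}

\section{Conclusion}\label{sec5}

Distinct fast-varying input delays break the Myshkis--Yorke law for multi-variable ES, but the loss is small and does not grow with the dimension. When the Hessian is bounded along the trajectory, the exact dimension-free threshold for bounded oscillations of the averaged system is $c_*\in[11/8,22/15)$. For smooth Polyak--{\L}ojasiewicz maps the same constant guarantees convergence of a sinusoidal and a sampled-data algorithm. The exact values of $c_*$ and $c_{\mathrm{gl}}$ remain open. We also do not know whether $3/2$ is the margin for non-quadratic multi-variable maps with a common delay, or for quadratic maps with an entrywise nonnegative Hessian.

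\section*{Appendix}

\subsection*{A1: Proof of Lemma \ref{le1}}

We prove (A) the explicit inequality and the lower bound, (B) the upper bound, and (C) inequality (\ref{wirt}).

\textit{Proof of part A.} Put $\psi(t)=\frac12[\varphi(t)+\varphi(t-1)]$ and
\[
r(t)=\varphi_\tau(t)-\psi(t)=\frac12\int_{t-1}^{t-\tau(t)}\dot\varphi\dd s-\frac12\int_{t-\tau(t)}^t\dot\varphi\dd s .
\]
Then $|r(t)|\le\frac12\int_{t-1}^t|\dot\varphi|\dd s$, so $\|r\|_2\le\frac12\|\dot\varphi\|_2$. By Young's inequality, pointwise,
\begin{align*}
\varphi_\tau^2-\tfrac43\varphi\varphi_\tau
&=\psi^2-\tfrac43\varphi\psi+2r\big(\psi-\tfrac23\varphi\big)+r^2\\
&\le\psi^2-\tfrac43\varphi\psi+\tfrac95\big(\psi-\tfrac23\varphi\big)^2+\tfrac{14}9r^2 .
\end{align*}
Integrating and using $(\varphi,\psi)=\|\psi\|_2^2$, we get
\[
\|\varphi_\tau\|_2^2-\tfrac43(\varphi,\varphi_\tau)\le\tfrac45\|\varphi\|_2^2-\tfrac{14}{15}\|\psi\|_2^2+\tfrac7{18}\|\dot\varphi\|_2^2 .
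\]
The first two terms on the right have the Fourier symbol $\frac7{15}(\frac57-\cos\omega)$. The even function $\cos\omega+\frac3{10}\omega^2$ decreases on $[0,\pi/2]$, because $\sin\omega\ge2\omega/\pi$ there. For $\omega\ge\pi/2$ it is at least
\[
\tfrac\pi2-\omega+\tfrac3{10}\omega^2\ge\tfrac\pi2-\tfrac56>\tfrac57 .
\]
So the symbol is at most $\frac7{50}\omega^2$. Since $\frac7{50}+\frac7{18}=\frac{119}{225}<\frac{64}{121}$, Plancherel's theorem gives (\ref{wirt}) with $11/8$ in place of $c_*$ and $\beta=4/3$. Hence $c_*\ge11/8$.

\textit{Proof of part B.} We first work with the delay bound $9/2$. Let $\varphi$ be piecewise linear with the nodes
\[
\varphi(0)=10,\quad\varphi(1)=8,\quad\varphi(5)=-4,\quad\varphi(8)=-10,
\]
and let $\varphi(t+8)=-\varphi(t)$. Let $\tau$ have period $8$, with $\tau(t)=\min\{t,9/2\}$ on $[1,9)$. Integrating over $[1,9]$ we find
\begin{gather*}
\int\dot\varphi^2=52,\qquad
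\int\varphi_\tau^2=350+\int_0^{9/2}\varphi^2=\frac{11759}{24},\\
\int\varphi\varphi_\tau=10\int_1^{9/2}\varphi+\int_0^{9/2}\varphi(s)\,\varphi\big(s+\tfrac92\big)\dd s=\frac{385}4-\frac{587}6=-\frac{19}{12}.
\end{gather*}
Multiply $\varphi$ by a trapezoidal cutoff that equals one on $J$ consecutive periods of $\tau$. Each of the three integrals over $\R$ is then $J$ times the value above, up to a term that is bounded in $J$. Rescaling time to make the delay bound one, and letting $J\to\infty$, gives
\[
c_*^2\le\Big(\frac92\Big)^2\frac{52\cdot24}{11759}<2.15<\Big(\frac{22}{15}\Big)^2 .
\]

\textit{Proof of part C.} Associate with each admissible pair the point
\[
(X,Y)=\big((\varphi,\varphi_\tau),\ \|\varphi_\tau\|_2^2-c_*^{-2}\|\dot\varphi\|_2^2\big).
\]
These points form a cone, since $\varphi$ can be scaled. The cone is closed under addition: shift two pairs far apart, add the functions, and use each delay near the support of its own function. By (\ref{cstar}), this convex cone does not meet the open quadrant $\{X<0,\ Y>0\}$. So there are $\alpha,\beta\ge0$, not both zero, with $\alpha Y\le\beta X$ on the cone. Part B provides a point with $X<0$, hence $\alpha>0$, and we normalize $\alpha=1$. A slowly varying $\varphi$ with $\tau=0$ has $Y>0$, hence $\beta>0$. \qed

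\subsection*{A2: Proof of Lemma \ref{le2}}

We first define the map near the curve and then extend it.

The curve $x$ is embedded, because its first component is. Every point near it can be written uniquely as $x(t)+\nu$, with $t$ taken modulo the period and $\nu\perp\dot x(t)$ small. Put $\alpha=\langle\dot g,\dot x\rangle/|\dot x|^2$ and
\[
f_0(x(t)+\nu)=\int_0^t\langle g,\dot x\rangle\dd s+\langle g(t),\nu\rangle-\tfrac12\alpha(t)|\nu|^2 .
\]
By (\ref{work}) this function is well defined and smooth. Its tangential and normal derivatives give $\nabla f_0(x(t))=g(t)$, and differentiating this identity gives $\nabla^2f_0\,\dot x=\dot g$. Let $q$ be the normal component of $\dot g/|\dot x|$. In the splitting into tangent and normal directions,
\[
\nabla^2f_0(x(t))=\begin{bmatrix}\alpha&q^\T\\ q&-\alpha I\end{bmatrix}.
\]
The eigenvalues of this matrix are among $\pm(\alpha^2+|q|^2)^{1/2}$ and $-\alpha$, and the first two occur. So its norm is $|\dot g|/|\dot x|$.

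Next choose a smooth compactly supported $\Psi:\C\to\R^N$ that is constant along rays near $|\zeta|=R$ and satisfies $\Psi(\zeta(t))=\xi(t)$. Use the global coordinates $z=(\zeta,\xi-\Psi(\zeta))$, and put $r=|z|$. The curve now lies on the sphere $r=R$, and along it $\partial_rf_0=\langle\eta,\zeta\rangle/R>0$. Let $\psi(z/r)\in[0,1]$ be a smooth cutoff on the sphere that equals one near the curve and is supported close to it. For a small $d>0$, the function
\[
f_1=\psi f_0+(1-\psi)r
\]
is smooth and bounded on the shell $|r-R|<2d$, and $\partial_rf_1>0$ there.

Let $\chi(r)\in[0,1]$ be smooth, compactly supported in this shell, and equal to one for $|r-R|\le d$. Choose a smooth $\Gamma(r)$ such that $\Gamma=0$ for $|r-R|\le d/2$, $\Gamma'>0$ for all other $r>0$, $\Gamma'>|\chi'|\sup|f_1|$ wherever $\chi'\ne0$, and $\Gamma'(r)=r$ for small and for large $r$. Then $f=\chi f_1+\Gamma$ is smooth and radially unbounded, and it equals $f_0$ near the curve. Moreover $\partial_rf>0$ for $z\ne0$, so $z=0$ is its only critical point. \qed

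\subsection*{A3: Proof of Theorem \ref{th1}}

Measure time in units of $h$, and put $f=Q/L$ and $c=kLh$. With $g(t)=\nabla f(x(t))$ and $v_i(t)=g_i(t-\tau_i(t))$, system (\ref{av}) becomes
\begin{equation}
\dot x=-cv,\qquad0\le\tau_i\le1.\label{norm}
\end{equation}
The proof has three parts: (A) an energy inequality on finite intervals, (B) statement (i), and (C) statement (ii).

\textit{Proof of part A.} Let $g$ be any Lipschitz function on $[s-1,T]$, where $T\ge s$. Extend it by $g(T)\ee^{-c_*(t-T)}$ for $t>T$, and by $g(s-1)\ee^{c_*(t-s+1)}$ for $t<s-1$. Use the delays $\tau_i$ on $[s,T]$, and zero delays elsewhere. By cutting off the tails and passing to the limit, we see that (\ref{wirt}) applies to every component. On the tails, $c_*^{-2}|\dot g|^2+\beta|g|^2-|g|^2=\beta|g|^2$. Summing over the components gives
\begin{equation}
\int_s^T|v|^2\dd t\le\int_s^T\big(c_*^{-2}|\dot g|^2+\beta\langle g,v\rangle\big)\dd t+\frac\beta{2c_*}|g(T)|^2+B(s),\label{energy}
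\end{equation}
where
\[
B(s)=\frac\beta{2c_*}|g(s-1)|^2+\int_{s-1}^s\big(c_*^{-2}|\dot g|^2+\beta|g|^2\big)\dd t .
\]
Also $|g_i(t)-v_i(t)|^2\le\int_{t-1}^t\dot g_i^2$, so that
\begin{equation}
\int_s^T|g-v|^2\dd t\le\int_{s-1}^T|\dot g|^2\dd t.\label{gv}
\end{equation}

\textit{Proof of part B.} Fix $s\ge1$ such that the Hessian bound holds for $t\ge s-1$. Then $|\dot g|\le|\dot x|=c|v|$ and $\frac{\mathrm d}{\mathrm dt}f(x)=-c\langle g,v\rangle$. Hence (\ref{energy}) gives
\[
\Big(1-\frac{c^2}{c_*^2}\Big)\int_s^T|v|^2\dd t\le\frac\beta c\big[f(x(s))-f(x(T))\big]+\frac\beta{2c_*}|g(T)|^2+B(s).
\]
The right-hand side is bounded in $T$, because $x$ is bounded. So $v$ and $\dot g$ belong to $L^2(s,\infty)$, and by (\ref{gv}) so does $g$. It follows that $g(t)\to0$.

\textit{Proof of part C.} Since $c>c_*$, some admissible pair satisfies
\begin{equation}
(\varphi,\varphi_\tau)<0,\qquad\|\dot\varphi\|_2<c\|\varphi_\tau\|_2.\label{pair}
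\end{equation}
Set $\tau=0$ far from the support of $\varphi$, and mollify both functions. The mollified $\varphi$ converges uniformly and in $H^1$. The mollified $\tau$ takes values in $[0,1]$ and converges almost everywhere. Thus we may assume that $\varphi$ and $\tau$ are smooth with compact support.

After a time shift, choose $P>2\pi$ so large that $\varphi$, $\tau$ and $\varphi_\tau$ are supported in $(1,P/2)$. Extend them from $[0,P/2]$ by $\varphi(t+P/2)=-\varphi(t)$ and $\tau(t+P/2)=\tau(t)$. Then (\ref{pair}) holds for the integrals over $[0,P]$. Moreover $\varphi_\tau$ has mean zero, so $X(t)=-c\int_0^t\varphi_\tau\dd s$ has period $P$. For $j=1,\ldots,N$ put
\[
\xi_j(t)=X(t+jP/N),\quad\gamma_j(t)=\varphi(t+jP/N),\quad\tau_j(t)=\tau(t+jP/N).
\]
Then $\dot\xi_j(t)=-c\gamma_j(t-\tau_j(t))$. The quantities $|\dot\gamma(t)|^2/N$ and $|\dot\xi(t)|^2/N$ are Riemann sums. As $N\to\infty$ they converge, uniformly in $t$, to the means of $\dot\varphi^2$ and $c^2\varphi_\tau^2$. Fix $N$ so large that $|\dot\gamma(t)|<|\dot\xi(t)|$ for all $t$. By (\ref{pair}),
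\begin{equation}
\int_0^P\langle\gamma,\dot\xi\rangle\dd t=-cN\int_0^P\varphi\varphi_\tau\dd t>0.\label{gain}
\end{equation}

We add two channels with the constant delay $1$. With $\omega=2\pi/P<1$, let
\[
\zeta(t)=R\ee^{\ii\omega t},\qquad\eta(t)=-\frac{\ii\omega}c\,\ee^{\ii\omega}\zeta(t).
\]
Then $\dot\zeta(t)=-c\eta(t-1)$ and $|\dot\eta|=(\omega/c)|\dot\zeta|<|\dot\zeta|$. Also
\[
\langle\eta,\zeta\rangle=\frac{\omega R^2}c\sin\omega>0,\qquad\langle\eta,\dot\zeta\rangle=-\frac{\omega^2R^2}c\cos\omega<0 .
\]
By (\ref{gain}) we can choose $R>0$ so that $x=(\zeta,\xi)$ and $g=(\eta,\gamma)$ satisfy (\ref{work}). Lemma \ref{le2} gives a smooth unimodal $f$ with $\nabla f(x(t))=g(t)\ne0$ and $\|\nabla^2f(x(t))\|=|\dot g|/|\dot x|<1$. By construction, $x$ solves (\ref{norm}) for this $f$. \qed

\subsection*{A4: Proof of Theorem \ref{th2}}

Normalize as in Appendix A3, now with $f=(Q-Q^*)/L$, and with $w$ and $E$ divided by $L$. Then
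\[
\dot x=-c(v+w),\qquad|\dot g|\le c|v+w|,\qquad|g|^2\le2f(x),\qquad E(t)=f(x(t))+\int_{t-1}^t|\dot g|^2\dd s .
\]
Fix $0\le s\le T$, and let $\|\cdot\|_2$ refer to $[s,T]$. The constants $C_1,C_2,\ldots\ge1$ below depend only on $c$.

On $[s-1,s]$ we have $|g|\le(\sqrt2+1)E(s)^{1/2}$, so $B(s)\le C_1E(s)$. Substitute
\[
\langle g,v\rangle=-\frac1c\frac{\mathrm d}{\mathrm dt}f(x)-\langle g,w\rangle
\]
into (\ref{energy}), and use $|g(T)|^2\le2f(x(T))$. This gives
\[
\|v\|_2^2+\beta\Big(\frac1c-\frac1{c_*}\Big)f(x(T))\le\frac{c^2}{c_*^2}\|v+w\|_2^2+\beta\|g\|_2\|w\|_2+C_2E(s).
\]
By (\ref{gv}), $\|g\|_2\le\|v\|_2+c\|v+w\|_2+E(s)^{1/2}$. Since $c<c_*$, Young's inequality absorbs the terms containing $\|v\|_2$ into the left-hand side. Thus $\|v\|_2^2$ and $f(x(T))$ are bounded by a multiple of $E(s)+\|w\|_2^2$. The same then holds for $\|\dot g\|_2^2$ and $\|g\|_2^2$, and we obtain
\begin{equation}
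E(T)+\|g\|_2^2+\|\dot g\|_2^2\le C_3\big(E(s)+\|w\|_2^2\big).\label{l2}
\end{equation}
Taking $s=0$ and letting $T\to\infty$ proves (i), since $g,\dot g\in L^2$ implies $g\to0$.

For (ii) put $\bar m=m/L\le1$. By \textbf{A3},
\[
\int_s^TE\dd t\le\frac1{2\bar m}\|g\|_2^2+\|\dot g\|_2^2+E(s).
\]
Together with (\ref{l2}) this yields
\begin{equation}
E(T)+\bar m\int_s^TE\dd t\le C_4\Big(E(s)+\int_s^T|w|^2\dd t\Big),\qquad0\le s\le T.\label{datko}
\end{equation}
Let $\Theta=2C_4^2/\bar m$ and $T=s+\Theta$. By (\ref{datko}), some $r\in[s,T]$ satisfies $E(r)\le(E(s)+\|w\|_2^2)/(2C_4)$. Applying (\ref{datko}) on $[r,T]$ gives
\[
E(s+\Theta)\le\tfrac12E(s)+2C_4\int_s^{s+\Theta}|w|^2\dd t .
\]
Iterate this inequality, and use (\ref{datko}) on the last incomplete interval. We get
\[
E(t)\le2C_4\,2^{-t/\Theta}E(0)+8C_4^2\int_0^t2^{-(t-s)/\Theta}|w(s)|^2\dd s .
\]
Since $1/(Lh)=k/c$, in the original units this gives (\ref{iss}) with a constant $C$ that depends only on $c$. \qed

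\subsection*{A5: Proofs of Theorem \ref{th3} and Corollary \ref{co1}}

The right-hand side of (\ref{plant}), (\ref{alg}) is causal, measurable in $t$, and locally Lipschitz in the history of $\hat\theta$. So there is a unique solution, which can be continued as long as it stays bounded. The control $u$ is continuous.

\textit{Claim.} Let $\Delta_1\le a$ and $W<\sigma$. If $|\nabla Q(\hat\theta(t))|\le\sigma$ for $t\le T$, then
\begin{equation}
|u_i(t)+k\,\partial_iQ(\hat\theta(t-D))|\le kW,\qquad t\le T,\quad i=1,\ldots,n.\label{uest}
\end{equation}

Suppose first that $|\dot{\hat\theta}_i|\le2k\sigma$ for all $i$ up to a time $t\le T$. This is certainly true if $t\le0$. For $s\in[t-\varepsilon,t]$ write
\[
\theta(s-D_{\mathrm{out}}(s))=\hat\theta(t-D)+S(s-D)+\chi(s).
\]
The bounds $|\dot{\hat\theta}|\le2k\sigma\sqrt n$ and $|\dot S|\le2\pi n^{3/2}a/\varepsilon$ give $|\chi|\le\Delta_1\le a$. By \textbf{A2},
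\[
y(s)=Q(\hat\theta(t-D))+S^\T(s-D)\nabla Q(\hat\theta(t-D))+r(s),\qquad|r|\le\sigma\Delta_1+2nLa^2 .
\]
Over one period, $M$ has mean zero and $MS^\T$ has mean $I_n$. Since $|M_i|\le2/a$, (\ref{uest}) holds at the time $t$, and hence $|u_i(t)|\le k(\sigma+W)<2k\sigma$. So there is no first time $t\le T$ at which some $|u_i|$ reaches $2k\sigma$. This proves the claim.

\textit{Proof of Theorem \ref{th3}.} Conditions (\ref{cond}) and (\ref{desc}) imply $W<\sigma$ and $|\nabla Q(\theta_0)|<\sigma$. As long as $|\nabla Q(\hat\theta)|\le\sigma$, the claim shows that $\hat\theta$ solves (\ref{pert}) with $\tau_i(t)=D+\Din_i(t)$ and $|w|^2\le nW^2$. The initial function is constant, so $E(0)=Q(\theta_0)-Q^*$. Thus (\ref{iss}) gives (\ref{prac}) on this time interval. By (\ref{desc}) and (\ref{cond}),
\[
|\nabla Q(\hat\theta(t))|^2\le2L(C\sigma_0+\Omega)<\sigma^2
\]
there, so the level $\sigma$ is never reached. The velocity stays bounded, and hence the solution is global. The last assertion of the theorem follows from (\ref{const}). \qed

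\textit{Proof of Corollary \ref{co1}.} Take the delays and the constant initial function $\theta_0$ from Theorem \ref{th4}. Suppose that the ES solutions are uniformly bounded along some sequence with $a\to0$ and $\varepsilon/a\to0$. The claim then applies for all $T$, with a fixed $\sigma$ and with $W\to0$. By Gronwall's inequality the ES solutions converge, uniformly on bounded intervals, to the solution of (\ref{av}). That solution is unbounded, which is a contradiction. \qed

\subsection*{A6: Proof of Theorem \ref{th4}}

Put $A=H/L$ and $g=A(x-\theta^*)$, and measure time in units of $1/(kL)$. System (\ref{av}) becomes
\begin{equation}
\dot g=-Av,\qquad v_l(t)=g_l(t-\tau_l(t)),\qquad0<A\le I.\label{lin}
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\ker(I-A)$, and let $E_l=\mathbf e_l\mathbf e_l^\T$. We (A) define one cycle of delays bounded by $3/2$, (B) expand its transition matrix, and (C) combine two cycles.

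\textit{Part A.} Let $0\le s<1/2$. A cycle has length $T=5/2-s$. With time counted from the start of the cycle, define $t-\tau_l(t)$ by
\[
\begin{array}{lll}
0\le t<s:\quad&0\ \text{ for }l=j,&s-\frac32\ \text{ for }l\ne j;\\[3pt]
s\le t<T:&\max\{s,t-\frac32\}\ \text{ for }l=i,\qquad&\max\{0,t-\frac32\}\ \text{ for }l\ne i.
\end{array}
\]
All delays lie in $[0,3/2]$. The instant $s-3/2$ is the time $1$ of the preceding cycle. So $t-\tau_l(t)$ is nondecreasing within a cycle and from one cycle to the next. For $s=0$ all channels have the sawtooth delay of the scalar extremal example.

The solution on a cycle is determined by $(p,q)=(g(0),g(s-3/2))$, and the data for the next cycle are $(p^+,q^+)=(g(T),g(1))$. Denote this linear map on $\R^{2n}$ by $\Phi_{ij}(s)$. Its entries are polynomials in $s$ and in the entries of $A$.

\textit{Part B.} On $[0,s)$ we have $v=r$, where $r=E_jp+(I-E_j)q$. Hence $g(s)=p-sAr$. On $[s,3/2]$ we have $v=V$, where
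\[
V=p-sE_iAr .
\]
Thus $g(t)=G-tAV$ on $[s,3/2]$, with $G=g(s)+sAV=V+\mathrm O(s)$. For $t\in[3/2+s,T]$ we have $v(t)=G-(t-3/2)AV$, and on $[3/2,3/2+s]$ the same formula holds up to $\mathrm O(s)$. Therefore
\begin{equation}
p^+=G-\tfrac32AV-A\int_0^{1-s}(G-tAV)\dd t+\mathrm O(s^2),\qquad q^+=G-AV.\label{cycle}
\end{equation}
Since $\Pi A=\Pi$, this gives $\Pi p^+=-\Pi V+s\Pi(G-V)+\mathrm O(s^2)$, that is,
\begin{equation}
\Pi p^+=-\Pi p+s\,\Pi E_iA\big[E_jp+(I-E_j)q\big]+\mathrm O(s^2).\label{first}
\end{equation}

At $s=0$, formula (\ref{cycle}) reduces to
\[
\Phi_0(p,q)=\big((I-\tfrac52A+\tfrac12A^2)p,\ (I-A)p\big).
\]
The polynomial $1-\frac52\lambda+\frac12\lambda^2$ decreases strictly from $1$ to $-1$ on $[0,1]$. The map $\Phi_0$ commutes with the projection $\mathcal P(p,q)=(\Pi p,0)$. It equals $-I$ on the range of $\mathcal P$, and it has spectral radius less than one on the kernel of $\mathcal P$.

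\textit{Part C.} Alternate the cycle of part A with the cycle in which $i$ and $j$ are interchanged. The monodromy matrix is
\[
\Phi(s)=\Phi_{ji}(s)\Phi_{ij}(s)=\Phi_0^2+s\Phi_1+\mathrm O(s^2).
\]
The number $1$ is a semisimple eigenvalue of $\Phi_0^2$, with eigenprojection $\mathcal P$. By first-order perturbation theory \cite[Theorem II.5.4]{ka}, the eigenvalues of $\Phi(s)$ near $1$ are $1+s\lambda+\mathrm o(s)$, where $\lambda$ runs through the eigenvalues of $\mathcal P\Phi_1\mathcal P$ on the range of $\mathcal P$. By (\ref{first}), this operator is
\[
-\Pi(E_iAE_j+E_jAE_i)\Pi=-A_{ij}\,\Pi(\mathbf e_i\mathbf e_j^\T+\mathbf e_j\mathbf e_i^\T)\Pi .
\]
It is symmetric, and its quadratic form at $z$ equals $-2A_{ij}z_iz_j>0$. So it has a positive eigenvalue. Hence, for all small $s>0$, $\Phi(s)$ has an eigenvalue near $1$ of modulus greater than one.

By continuity, this remains true when $A$ in (\ref{lin}) is replaced by $\vartheta A$, with $\vartheta<1$ close enough to $1$ (depending on $s$). As $(s,\vartheta)\to(0,1)$, the corresponding unit left eigenvectors accumulate only at left eigenvectors of $\Phi_0^2$ for the eigenvalue $1$. These have the form $(\ell,0)$. Hence, for $s$ small and $\vartheta$ close to $1$, the left eigenvector does not annihilate all real vectors $(p,p)$. Such vectors are the data of constant initial functions, so one of these produces an exponentially growing solution. Finally, rescaling time turns the system with the matrix $\vartheta A$ and the delay bound $3/2$ into (\ref{lin}) with the delay bound $3\vartheta/2$. In the original units, $h=3\vartheta/(2kL)$. \qed

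\end{document}
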